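# Updating a Linear Model with Nonlinear Dynamics under a Quadratic Stability Certificate Is Exactly a Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model updating adds a learned correction to a known model, and the result should be accurate in simulation and provably stable. We show that this problem is exactly a semidefinite program when the prior is a discrete-time linear model and the correction may have hidden states. The correction is an arbitrary nonlinear system acting through prescribed channels. Stability means a quadratic incremental certificate with given rate and gain. From $N$ input-output samples, without state estimates or basis functions, one program of polynomial size gives the infimum of the simulation error over this whole class. Every feasible point yields an explicit certified model. For a prior with $n$ states, relaxing the rate by a factor $1+\varepsilon$ reduces the number of hidden states to $n+O(\varepsilon^{-2}\log N)$ without changing the fit. With a slower rate and a sufficiently large, data-independent gain, the program also matches every correction that is exponentially incrementally stable under additive perturbations. It learns such systems consistently from bounded ergodic inputs under white output noise. Known nonlinearities are covered exactly if they share the channels of the correction, and up to an explicit factor if their arguments are measured and a small-gain condition holds.

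## 1. Introduction

First-principles models rarely describe a physical system completely. Often one knows which equations miss a term and on which variables that term may depend, and one has input-output records from which to learn it. The extended model is then used for simulation. It should therefore have a small simulation error, and it should be stable for inputs that were never recorded.

Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw [1] pose this problem and treat it with three approximations. They estimate the state and the uncertainty with a filter, fit a static basis expansion to these estimates by equation error, and replace the non-convex program by convex surrogates. Their stable models are on average less accurate than unconstrained ones. They call this the *price of stability* and suggest non-convexity as its cause. Within their model class the obstacle is real. Without nonlinear terms, the constraint asks for a matrix $\Theta$ that makes $A+S\Theta V$ Hurwitz, and deciding whether one exists is NP-hard [2, 3].

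This paper shows that, for a discrete-time linear prior, all three approximations can be dropped once the uncertainty model is allowed to have hidden states. The enlarged class contains all static models with the same certificate, and it can be searched globally.

*Existing Literature:* Tobenkin, Manchester and Megretski [4] minimize convex upper bounds on the simulation error of stable nonlinear models. Their method needs a surrogate state sequence, and the bounds are in general not tight. Recurrent equilibrium networks [5] carry quadratic incremental certificates by construction, but their training is non-convex. Training is also non-convex for neural augmentations of a baseline model with extra states [6, 7]. Kernel methods give convex programs for operators with bounded incremental gain [8] and for hybrid models [9]. They search a chosen function space, and the gain bound in [8] rests on a sufficient norm condition. The convex spectral method of [10] has guarantees for one-step prediction rather than simulation. Exact convex tests are known for validating *linear* uncertainty models [11]. To our knowledge, no exact finite convex formulation has been given for nonlinear models with hidden states and a prescribed certificate.

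The proof combines several known tools. Without data, our constraints are the $H_\infty$ synthesis inequalities of [12, 13], which can be derived from the matrix completion theorem of [14, 15]. We border these inequalities with the Gram matrix of the unknown state trajectory, and we join the completion theorem to Kirszbraun's extension theorem [16, 17]. Pairing Gram matrices with interpolation theorems is the method of performance estimation [18]. Gram matrices of latent states also appear in [19].

The contributions are the following.

(a) ***Lossless Convexification:*** The trajectories of all quadratically certified updates of a linear prior are exactly the projection of the feasible set of one semidefinite program (Theorem 3.1). The prior need not be stable, and the uncertainty need not be reconstructible from the output.

(b) ***Few Hidden States:*** At a rate slower by a factor $1+\varepsilon$, order $n+O(\varepsilon^{-2}\log N)$ suffices. The second term is optimal in the worst case for $N^{-1/3}\le\varepsilon\le1/4$ (Theorem 4.1). If exact samples of a certified static uncertainty are given, $n$ hidden states suffice (Proposition 4.2).

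(c) ***Beyond Quadratic Certificates:*** At a slower rate and a larger gain, the program matches every update that is exponentially incrementally stable under additive perturbations (Theorem 5.1). This leads to consistency for such systems (Theorem 5.2).

Section 6 treats two classes of nonlinear priors. General nonlinear priors and continuous-time corrections are not covered.

**Notation:** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|v\|_{\mathcal P}^2=v^\top\mathcal Pv$. The symbol $\Delta$ denotes the difference between two instances of a quantity. We write $(a,b)$ for a stacked column and $M^\dagger$ for the pseudoinverse. A map is *nonexpansive* if it is 1-Lipschitz. For $\|M\|\le1$ we put $\mathsf D_M=(I-M^\top M)^{1/2}$.

## 2. Problem Formulation

Consider the prior model

$$x_{t+1}=Ax_t+Bd_t+Sw_t,\qquad z_t=Vx_t+Ud_t,\qquad y_t=Cx_t+Dd_t+Ew_t,\tag{1}$$

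with state $x\in\mathbb R^n$ and known matrices. The signal $d$ collects the known input $u$ and any disturbance channels against which stability is to be certified. The latter are zero in simulation. The uncertainty reads $z$ and produces $w$. The structure in [1] corresponds to $S=S_\eta$ and $z=(V_\eta x,u)$. After redundant entries of $w$ are removed, the stacked matrix $(S,E)$ has full column rank.

**Problem 1 (Stable Model Updating).** From records of $d$ and of the measured output $y_s$, find a model from $z$ to $w$ that makes the extended model stable and its simulation error as small as possible.

### 2.1. Problem Settings

#### 2.1.1. Model Class

An *uncertainty model of order* $r\ge0$ is a system

$$(\xi_{t+1},w_t)=\eta(\xi_t,z_t),\qquad \xi_t\in\mathbb R^r,\tag{2}$$

where $\eta$ is any function with $\eta(0,0)=0$. It is *static* if $r=0$. The extended model (1), (2) has state $\chi=(x,\xi)$.

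**Definition 1 (Certified Model).** Let $0<\lambda<1$ and $\gamma>0$. The model (2) is $(\lambda,\gamma)$-*certified* if there is $\mathcal P\succ0$ such that, for any two values of $(\chi,d)$, the next states $\chi^+$ and the outputs satisfy

$$\|\Delta\chi^+\|_{\mathcal P}^2+\|\Delta y\|^2\le\lambda^2\|\Delta\chi\|_{\mathcal P}^2+\gamma^2\|\Delta d\|^2.\tag{3}$$

A certified extended model contracts at rate $\lambda$ and has incremental $\ell_2$ gain at most $\gamma$. Comparison with the zero trajectory gives both properties sought in [1]. The model is input-to-state stable, and the ellipsoid $\|\chi\|_{\mathcal P}^2\le\gamma^2/(1-\lambda^2)$ is invariant for $\|d\|\le1$.

#### 2.1.2. Cost Function

The data are $N$ samples $(d_i,y_{s,i})$ from one or more experiments that start at rest. Let $i^-$ be the sample preceding $i$, with $i^-=0$ if $i$ starts an experiment. Index $0$ stands for the equilibrium: $0^-=0$, and every quantity with index $0$ is zero. Write $x_i$ for the simulated state *after* sample $i$, so that

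$$x_i=Ax_{i^-}+Bd_i+Sw_i,\qquad y_i=Cx_{i^-}+Dd_i+Ew_i.\tag{4}$$

We call $(x_i,w_i,y_i)_{i=1}^N$ the *trajectory* of the model. Its simulation error is

$$J=\sum_{i=1}^N\|W(y_i-y_{s,i})\|^2 .$$

The weight $W$ may be singular. Thus $y$ may contain unmeasured signals, such as $w$, whose gain one wishes to limit.

**Problem Setting 1 (Certified Model Class).** Compute the infimum $J^\star(\lambda,\gamma)$ of $J$ over all $(\lambda,\gamma)$-certified models of all orders, and construct models that approach it.

The unknowns are the order $r$, the function $\eta$ and the matrix $\mathcal P$. Neither the cost nor the constraint is jointly convex in them.

## 3. Lossless Convexification Approach

Let the columns of $(H_x,H_d)$ span $\ker[V\ \ U]$. These are the directions that the uncertainty cannot see. Let the columns of $(R_x,R_y)$ span $\ker[S^\top\ \ E^\top]$. These are the combinations of equations that it cannot change. Either matrix may be empty. Put

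$$H_+=AH_x+BH_d,\quad H_y=CH_x+DH_d,\quad R_-=A^\top R_x+C^\top R_y,\quad R_d=B^\top R_x+D^\top R_y .$$

The decision variables are the trajectory, vectors $p_1,\dots,p_N\in\mathbb R^n$, and symmetric matrices $G\in\mathbb R^{N\times N}$ and $P,Q\in\mathbb R^{n\times n}$. Write $\mathbf x=[x_1\cdots x_N]$ and $\mathbf p=[p_1\cdots p_N]$, and define

$$\Omega_{ij}(H)=\begin{bmatrix}G_{ii}-2G_{ij}+G_{jj}&(p_i-p_j)^\top H\\ H^\top(p_i-p_j)&H^\top PH\end{bmatrix},\qquad \mathbf d_{ij}=[\,d_i-d_j\ \ H_d\,],\qquad \mathbf y_{ij}=[\,y_i-y_j\ \ H_y\,].$$

**Theorem 3.1 (Exact Stable Model Updating).** Consider the linear prior (1), arbitrary data, and the program

$$\text{minimize } J\quad\text{subject to (4) and}$$

$$\Gamma:=\begin{bmatrix}G&\mathbf p^\top&\mathbf x^\top\\ \mathbf p&P&I\\ \mathbf x&I&Q\end{bmatrix}\succeq0,\tag{5a}$$

$$\Omega_{ij}(H_+)+\mathbf y_{ij}^\top\mathbf y_{ij}\preceq\lambda^2\,\Omega_{i^-j^-}(H_x)+\gamma^2\,\mathbf d_{ij}^\top\mathbf d_{ij},\qquad 0\le i\le j\le N,\tag{5b}$$

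$$\lambda^{-2}R_-^\top QR_-+\gamma^{-2}R_d^\top R_d\preceq R_x^\top QR_x+R_y^\top R_y.\tag{5c}$$

1. The trajectory of every $(\lambda,\gamma)$-certified model is part of a feasible point.
2. Every feasible point yields a $(\lambda,\gamma)$-certified model with the same trajectory and with order $\operatorname{rank}\Gamma-n\le N+n$. The model is obtained by matrix factorizations, and each evaluation of $\eta$ is one convex quadratic program in $N+1$ variables.

In both directions, $P$ and $Q$ are the leading $n\times n$ blocks of $\mathcal P$ and $\mathcal P^{-1}$. Consequently the value of the program is $J^\star(\lambda,\gamma)$, and any minimizer gives a globally optimal certified model.

***Proof:*** See Appendices A and B. ∎

A Schur complement in $\mathbf y_{ij}$ makes (5b) linear, so (5) is a semidefinite program. It has one block of size $N+2n$ and $O(N^2)$ blocks whose size does not depend on $N$.

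The matrix $G$ holds the inner products $\chi_i^\top\mathcal P\chi_j$, and $p_i$ is the first block of $\mathcal P\chi_i$. For a static model these satisfy the non-convex equations $Q=P^{-1}$, $\mathbf p=P\mathbf x$ and $G=\mathbf x^\top P\mathbf x$. Hidden states replace all three by (5a).

**Remark 1 (The Price of Stability).** The number $J^\star(\lambda,\gamma)$ is the error that no certified model can avoid, whatever its basis functions or architecture. Any excess over it is due to the chosen parametrization or solver. The constraints are jointly convex in the variables and $\gamma^2$, so $J^\star$ is a convex, non-increasing function of $\gamma^2$.

**Remark 2 (Invariant Sets and Initial States).** The invariant ellipsoid of Section 2.1.1 projects onto $\{x:x^\top Q^{-1}x\le\gamma^2/(1-\lambda^2)\}$. It lies in a given set $\{x:x^\top Fx\le1\}$, as required in [1], if and only if $\gamma^2F^{1/2}QF^{1/2}\preceq(1-\lambda^2)I$. Adding this inequality preserves exactness. An unknown initial state is handled by an extra column of $\mathbf x$ and $\mathbf p$, and an extra row and column of $G$, whose index occurs only as a predecessor. The proof is unchanged, and the order bound grows by one.

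## 4. Order of the Uncertainty Model

The order in Theorem 3.1 may be as large as the data set. A small change in the rate makes it logarithmic.

**Theorem 4.1 (Logarithmic Order).** There are absolute constants $c_1,c_2>0$ such that the following holds whenever $0<\varepsilon<1$ and $\lambda':=(1+\varepsilon)\lambda<1$.

1. Every feasible point of (5) yields a $(\lambda',\gamma)$-certified model with the same trajectory and with order
$$r\le n+c_1\varepsilon^{-2}\log(N+1).$$
2. If $N$ is even and $N^{-1/3}\le\varepsilon\le1/4$, there are a prior with $n=1$ and $N$ samples with the following property. We have $J^\star(\lambda,\gamma)=0$, but every $(\lambda',\gamma)$-certified model with $J=0$ has $r+1\ge c_2\varepsilon^{-2}\log N$.

***Proof:*** See Appendix C. ∎

The learning step of [1] takes state and uncertainty samples as given. If these are exact and come from a static uncertainty, the hidden states can be kept at zero on the data.

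**Proposition 4.2 (Static Uncertainty with Known Samples).** Let the trajectory of a $(\lambda,\gamma)$-certified static model $w=\eta^\circ(z)$ be given, and put $z_i=Vx_{i^-}+Ud_i$. Then (5), with $\mathbf p=P\mathbf x$ and $G=\mathbf x^\top P\mathbf x$, is feasible in the variables $P,Q$ alone. Every feasible point yields a $(\lambda,\gamma)$-certified model of order at most $n$ with $\eta(0,z_i)=(0,w_i)$.

Suppose in addition that $\eta^\circ$ has Lipschitz constant $l$, and that $d$ has components $e^z$ and $e^w$ which enter (1) only by being added to $z$ and to $w$. Then, in any new experiment from rest, the learned output $y$ and the true signals $y^\circ,z^\circ$ satisfy

$$\sum_t\|y_t-y_t^\circ\|^2\le\gamma^2(1+l^2)\sum_t\min_i\|z_t^\circ-z_i\|^2 .$$

***Proof:*** See Appendix C. ∎

## 5. Stable Systems without a Quadratic Certificate

A stable system need not have a quadratic Lyapunov function in its own coordinates. The next notion refers to trajectories only.

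**Definition 2 (Incrementally Stable Update).** Close the model (2) with

$$x_{t+1}=Ax_t+Sw_t+e_t^x,\qquad z_t=Vx_t+e_t^z .\tag{6}$$

The model is $(c,\mu)$-*stable* if any two perturbation sequences $e=(e^x,e^z)$, applied from rest, give

$$\|\Delta x_t\|+\|\Delta w_t\|\le c\sum_{k=0}^t\mu^k\|\Delta e_{t-k}\|\qquad\text{for all }t.$$

**Theorem 5.1 (Completeness).** Let $0<\mu<\lambda<1$ and $c>0$. There is $\gamma_0$, depending only on $c,\mu,\lambda$ and the prior (1), such that on every data set the trajectory of every $(c,\mu)$-stable model is also the trajectory of a $(\lambda,\gamma_0)$-certified model. In particular, for $\gamma\ge\gamma_0$ no $(c,\mu)$-stable model has simulation error below $J^\star(\lambda,\gamma)$.

***Proof:*** See Appendix D. ∎

Because $\gamma_0$ does not grow with the data, a fixed certificate suffices for learning.

**Theorem 5.2 (Consistency).** Let the true output $y^\circ$ be generated by (1) and a $(c,\mu)$-stable model. Take $W=I$, and $\lambda$ and $\gamma\ge\gamma_0$ as in Theorem 5.1. Suppose the data are one experiment of length $N$ with a bounded, stationary, ergodic input, and $y_s=y^\circ+\nu$. The noise is independent of the input, has zero mean, is uncorrelated in time, and satisfies $\mathbb E\|\nu_t\|^2\le\sigma^2$.

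Choose, measurably in the data, any $(\lambda,\gamma)$-certified model with $J\le J^\star+1$. Drive it and the true system from rest with an independent copy of the input process. Then

$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \mathbb E\|y_t-y_t^\circ\|^2=0 .$$

***Proof:*** See Appendix E. ∎

For these systems the model is stable at every sample size, and the price of stability vanishes in the limit. The statement concerns the output. It does not assert that the physical uncertainty is identifiable.

## 6. Known Nonlinearities in the Prior

**Proposition 6.1 (Nonlinear Priors).** Let $g$ be a known function that vanishes at the origin.

1. Suppose the prior is (1) with $g(z)+w$ in place of $w$, and certification means (3) for this nonlinear prior. Then program (5) still gives the exact infimum of the simulation error. The model is obtained by subtracting $g(z)$ from the output $w$ of the model in Theorem 3.1.
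2. Suppose the prior is (1) with $d=(u,v)$, closed by $v=g(y,u)$, and $W=I$. Let $g$ be Lipschitz, with constant $l$ in $y$, and assume $\gamma l<1$. Then every model that is $(\lambda,\gamma)$-certified for (1) gives a well-posed, contracting and input-to-state stable extension of the nonlinear prior. Let $J_g$ be its simulation error, and let $J$ be its cost for the inputs $v_i=g(y_{s,i},u_i)$. Then
$$(1-\gamma l)^2J_g\le J\le(1+\gamma l)^2J_g .$$
Hence a minimizer of (5) minimizes $J_g$ over these models up to the factor $\big(\tfrac{1+\gamma l}{1-\gamma l}\big)^2$.

***Proof:*** See Appendix F. ∎

## 7. Case Study

The following example can be solved by hand. Take the scalar prior $x_{t+1}=u_t+w_t$ with $z=y=x$, and let $\kappa=\lambda\gamma>1$. Experiment $k$ applies the input $(a_k,0,0)$. Every model responds with $(0,a_k,b_k)$ for some $b_k$. Put $a_0=b_0=0$. We claim that a certified model with these responses exists if and only if

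$$|b_j-b_k|\le\ell\,|a_j-a_k|\quad\text{for all }j,k,\qquad \ell=(\kappa^2-1)/\gamma.\tag{7}$$

For necessity, change the second input of one experiment to $h$. The uncertainty cannot see this in time to react. Summing (3) with weights $\lambda^{2(2-t)}$ gives

$$(\Delta b+h)^2+\lambda^2\Delta a^2\le\kappa^2(h^2+\lambda^2\Delta a^2).$$

The choice $h=\Delta b/(\kappa^2-1)$ yields (7).

For sufficiency, let $\phi$ be an $\ell$-Lipschitz interpolant of the pairs $(a_k,b_k)$, and put $\vartheta=\kappa^2/(\kappa^2-1)$. Consider the model $\xi^+=w=\phi(s)$ with $s=x-\vartheta\xi$. Its increments satisfy

$$(\Delta x^+)^2+(\kappa^2-1)(\Delta s^+)^2=\kappa^2\Delta u^2+\vartheta\,\Delta w^2 .$$

Since $\vartheta\ell^2=\lambda^2(\kappa^2-1)$, inequality (3) holds with $\|\chi\|_{\mathcal P}^2=\lambda^{-2}\big(x^2+(\kappa^2-1)s^2\big)$.

Testing the gain only on the recorded inputs, that is with $h=0$, would allow the larger slope $\lambda\sqrt{\kappa^2-1}$. The unseen directions in (5b) are therefore needed.

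For one experiment with $a_1=1$ and measured response $(0,1,2)$, the exact price of stability is $J^\star=\max(0,2-\ell)^2$. It is zero for $\lambda=1/2$ and $\gamma=9$. A certified static model has slope at most $\lambda$, so its error exceeds $1$ for every rate and gain.

## 8. Conclusion

For a discrete-time linear prior, minimizing the simulation error over all quadratically certified nonlinear corrections is a semidefinite program. Logarithmically many hidden states beyond the order of the prior suffice at a slightly slower rate, and the unavoidable part of the price of stability can be computed. The program has quadratically many constraints, and we have not studied its numerical performance. Efficient solvers, convergence rates, and unmatched nonlinearities with unmeasured arguments are left for future work.

## Appendix

### A. Structured Extension of Nonexpansive Maps

The first lemma is Kirszbraun's theorem, in a finite version of the explicit formula of [17].

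**Lemma A.1.** Let $\|c_i-c_j\|\le\|s_i-s_j\|$ for $0\le i,j\le N$. For $\theta$ in the probability simplex, put $\bar s=\sum\theta_is_i$ and $\bar c=\sum\theta_ic_i$. Define $\psi(s)=\bar c$, where $\theta$ minimizes

$$\|2s-\bar s\|^2+\|\bar c\|^2+\sum_i\theta_i\big(\|s_i\|^2-\|c_i\|^2\big).$$

Then $\psi$ is well defined and nonexpansive, and $\psi(s_j)=c_j$.

*Proof.* Adding the first-order optimality inequalities of minimizers for two values of $s$ gives

$$\|\Delta\bar c\|^2\le2\Delta s^\top\Delta\bar s-\|\Delta\bar s\|^2\le\|\Delta s\|^2 .$$

This proves the first two claims. At $s=s_j$ and the $j$-th vertex of the simplex, the derivative of the objective in $\theta_i$ is

$$\|s_i-s_j\|^2-\|c_i-c_j\|^2-\|s_j\|^2+\|c_j\|^2 .$$

It is smallest for $i=j$, so that vertex is optimal. ∎

**Lemma A.2.** Let $\mathcal A,\mathcal B,\mathcal C$ be linear maps between Euclidean spaces. Let points $(v_i,o_i)$, $0\le i\le N$, satisfy $(v_0,o_0)=0$ and $o_i-\mathcal Av_i\in\operatorname{im}\mathcal B$. There is a function $\eta$ with $\eta(0)=0$ such that

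$$\mathcal F(v)=\mathcal Av+\mathcal B\,\eta(\mathcal Cv)$$

is nonexpansive and $\mathcal F(v_i)=o_i$ for all $i$, if and only if

- (i) $\|\mathcal A^\top o\|\le\|o\|$ for all $o\in\ker\mathcal B^\top$, and
- (ii) $\|o_i-o_j+\mathcal Ah\|\le\|v_i-v_j+h\|$ for all $i,j$ and all $h\in\ker\mathcal C$.

*Proof.* *Necessity.* For $o\in\ker\mathcal B^\top$ and any $v$, we have $o^\top\mathcal Av=o^\top\mathcal F(v)\le\|o\|\|v\|$, which gives (i). Condition (ii) follows from $\mathcal F(v_i+h)=o_i+\mathcal Ah$.

*Sufficiency.* Write $v=(a,h)\in(\ker\mathcal C)^\perp\oplus\ker\mathcal C$, and split the target space as $\operatorname{im}\mathcal B\oplus\ker\mathcal B^\top$. In these coordinates let

$$\mathcal A=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M\end{bmatrix}.$$

For any function $\varphi$ with $\varphi(0)=0$, the map

$$\mathcal F(a,h)=\big(\varphi(a)+M_{12}h,\ M_{21}a+Mh\big)$$

has the required form, with $\eta(\zeta)=\mathcal B^\dagger\big(\varphi(\mathcal C^\dagger\zeta)-M_{11}\mathcal C^\dagger\zeta\big)$. It is nonexpansive if and only if every difference $(a,b)$ of two points on the graph of $\varphi$ satisfies

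$$\|b+M_{12}h\|^2+\|M_{21}a+Mh\|^2\le\|a\|^2+\|h\|^2\qquad\text{for all }h.\tag{8}$$

Write $v_i=(a_i,h_i)$. By hypothesis, $o_i=(b_i+M_{12}h_i,\ M_{21}a_i+Mh_i)$ for some $b_i$. By (ii), every difference $(a_i-a_j,b_i-b_j)$ satisfies (8). It remains to extend $a_i\mapsto b_i$ while keeping (8).

We use a standard fact: for $\mathsf D\succeq0$, the inequality $\Xi\Xi^\top\preceq\mathsf D^2$ holds if and only if $\operatorname{im}\Xi\subseteq\operatorname{im}\mathsf D$ and $\|\mathsf D^\dagger\Xi\|\le1$. Condition (i) says $M_{21}M_{21}^\top\preceq\mathsf D_{M^\top}^2$. Condition (ii) with $i=j$ says $M_{12}^\top M_{12}\preceq\mathsf D_M^2$. Hence $Y=\mathsf D_{M^\top}^\dagger M_{21}$ and $Z=M_{12}\mathsf D_M^\dagger$ have norm at most one, and

$$M_{21}=\mathsf D_{M^\top}Y,\qquad M_{12}=Z\,\mathsf D_M .$$

Put $k=\mathsf D_Mh-M^\top Ya$ and $b'=b+ZM^\top Ya$. The identity $M^\top\mathsf D_{M^\top}=\mathsf D_MM^\top$ gives

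$$\|M_{21}a+Mh\|^2+\|k\|^2=\|Ya\|^2+\|h\|^2 .$$

So the inequality in (8) reads

$$\|b'+Zk\|^2\le\varrho^2+\|k\|^2,\qquad \varrho=\|\mathsf D_Ya\|.\tag{9}$$

Since $Ya\in\operatorname{im}\mathsf D_{M^\top}$, the same identity shows that $k$ ranges over $\operatorname{im}\mathsf D_M$. The matrix $Z$ vanishes on the orthogonal complement of this space. Thus (8) is equivalent to (9) for all $k$.

If $\varrho=0$, this means $b'=0$. If $\varrho>0$, it means $\|[\,b'/\varrho\ \ Z\,]\|\le1$, that is, $b'b'^\top\preceq\varrho^2\mathsf D_{Z^\top}^2$. In both cases (8) is equivalent to

$$b'\in\operatorname{im}\mathsf D_{Z^\top}\qquad\text{and}\qquad\|\mathsf D_{Z^\top}^\dagger b'\|\le\|\mathsf D_Ya\|.\tag{10}$$

By (10), Lemma A.1 applies to $s_i=\mathsf D_Ya_i$ and $c_i=\mathsf D_{Z^\top}^\dagger(b_i+ZM^\top Ya_i)$. Define

$$\varphi(a)=-ZM^\top Ya+\mathsf D_{Z^\top}\,\psi(\mathsf D_Ya).$$

The range condition in (10) for the pair $(i,0)$ gives $\varphi(a_i)=b_i$, and in particular $\varphi(0)=0$. Because $\psi$ is nonexpansive, all differences on the graph of $\varphi$ satisfy (10), and hence (8). ∎

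### B. Proof of Theorem 3.1

*Coordinates.* Let $T=[T_x\ \ T_\xi]$ be invertible and put $\mathcal P=T^\top T$. Let $L$ consist of the first $n$ rows of $T^{-1}$, so that $LT_x=I$ and $LT_\xi=0$. With $X=T(x,\xi)$ and $v=(\lambda X,\gamma d)$, define

$$\mathcal Av=\big(T_x(Ax+Bd),\ Cx+Dd\big),\qquad \mathcal Cv=(\xi,\ Vx+Ud),$$

$$\mathcal B(\xi^+,w)=(T_\xi\xi^++T_xSw,\ Ew).$$

One step of the extended model is $(X^+,y)=\mathcal Av+\mathcal B\eta(\mathcal Cv)$. Inequality (3) says exactly that this map is nonexpansive. The map $\mathcal B$ is injective because $(S,E)$ is.

Suppose that a trajectory satisfies (4), and that $X_i=T(x_i,\xi_i)$ for some $\xi_i$. Suppose also that, with $\mathbf X=[X_1\cdots X_N]$,

$$\Gamma=[\,\mathbf X\ \ T_x\ \ L^\top]^\top[\,\mathbf X\ \ T_x\ \ L^\top].\tag{11}$$

Then $P=T_x^\top T_x$ and $Q=LL^\top$ are the leading blocks of $\mathcal P$ and $\mathcal P^{-1}$. Put $v_i=(\lambda X_{i^-},\gamma d_i)$ and $o_i=(X_i,y_i)$. By (4), $o_i-\mathcal Av_i=\mathcal B(\xi_i,w_i)$. We now identify the two conditions of Lemma A.2.

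*Condition (i) is (5c).* The kernel of $T_\xi^\top$ is $\operatorname{im}L^\top$, and $T_x^\top L^\top=I$. Therefore $\ker\mathcal B^\top$ consists of the vectors $o=(L^\top R_xq,\ R_yq)$. For these,

$$o^\top\mathcal Av=q^\top(R_-^\top x+R_d^\top d),\qquad\text{so}\qquad \mathcal A^\top o=(\lambda^{-1}L^\top R_-q,\ \gamma^{-1}R_dq).$$

The inequality $\|\mathcal A^\top o\|^2\le\|o\|^2$ for all $q$ is (5c).

*Condition (ii) is (5b).* The kernel of $\mathcal C$ consists of the vectors $h=(\lambda T_xH_xq,\ \gamma H_dq)$, and for these $\mathcal Ah=(T_xH_+q,\ H_yq)$. By (11),

$$(1,q)^\top\Omega_{ij}(H)\,(1,q)=\|X_i-X_j+T_xHq\|^2 .\tag{12}$$

Evaluated at $(1,q)$, the left and right sides of (5b) are therefore $\|o_i-o_j+\mathcal Ah\|^2$ and $\|v_i-v_j+h\|^2$. A quadratic form is nonnegative on all vectors $(1,q)$ if and only if it is positive semidefinite. This proves the equivalence.

*Part 1.* Given a certified model, factor its certificate as $\mathcal P=T^\top T$. Simulate the model and put $X_i=T\chi_i$. Since $L\mathbf X=\mathbf x$ and $LT_x=I$, the right side of (11) has the block form in (5a). It defines $G,\mathbf p,P,Q$ and is positive semidefinite. The necessity part of Lemma A.2 gives (5b) and (5c).

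*Part 2.* Given a feasible point, factor $\Gamma$ as in (11), with $\operatorname{rank}\Gamma$ rows. The blocks of $\Gamma$ give $LT_x=I$ and $L\mathbf X=\mathbf x$. Let the columns of $T_\xi$ be a basis of $\ker L$. Then $T=[T_x\ \ T_\xi]$ is invertible, $L$ forms the first $n$ rows of $T^{-1}$, and $T^{-1}X_i=(x_i,\xi_i)$ for some $\xi_i$.

Lemma A.2 provides $\eta$, of order $\operatorname{rank}\Gamma-n$, for which (3) holds and the one-step map sends $v_i$ to $o_i$. As $\mathcal B$ is injective, $\eta(\mathcal Cv_i)=(\xi_i,w_i)$. Induction along each experiment shows that the model has the given trajectory. Finally, $\eta$ is composed of linear maps and one evaluation of $\psi$. ∎

### C. Proofs of Theorem 4.1 and Proposition 4.2

*Theorem 4.1, Part 1.* Factor $\Gamma$ as in (11). Split $X_i=X_i^\parallel+X_i^\perp$ orthogonally, with $X_i^\parallel$ in the column span of $[T_x\ \ L^\top]$. This span has dimension at most $2n$. By the Johnson–Lindenstrauss lemma [20], there is a linear map $\Pi$ into $\mathbb R^k$, with $k\le c_1\varepsilon^{-2}\log(N+1)$, that multiplies every distance among $X_0^\perp,\dots,X_N^\perp$ by a factor in $[(1+\varepsilon)^{-1},1]$.

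Replace $X_i$ by $(X_i^\parallel,\Pi X_i^\perp)$, and pad the columns of $T_x$ and $L^\top$ with zeros. In $\Gamma$ only $G$ changes, and the new rank is at most $2n+k$. By (12) and orthogonality, the new matrices $\Omega'_{ij}$ satisfy

$$(1+\varepsilon)^{-2}\,\Omega_{ij}(H)\preceq\Omega'_{ij}(H)\preceq\Omega_{ij}(H).$$

Hence (5b) holds with $\lambda'$ in place of $\lambda$. So does (5c), because $Q\succeq0$. Theorem 3.1 gives a model of order at most $n+k$.

*Theorem 4.1, Part 2.* Larsen and Nelson [21] prove the following for an absolute constant $c>0$. If $m\ge2$ and $m^{-0.4999}<\delta<1$, there are points $a_1,\dots,a_m\in\mathbb R^m$ such that any map of them into $\mathbb R^k$ that preserves squared distances within factors $1\pm\delta$ has $k\ge c\,\delta^{-2}\log m$. Our range of $\varepsilon$ allows $m=N/2$ and $\delta=2\varepsilon$.

Take the prior $x^+=0$, $z=d$, $y=w$, with scalar $x$, with $d,w\in\mathbb R^m$ and with $W=I$. Experiment $j$ has inputs $(a_j,0)$ and measured outputs $(0,\lambda\gamma a_j)$. The model $\xi^+=z$, $w=\lambda\gamma\xi$ fits these data and satisfies (3) with $\mathcal P=\gamma^2I$.

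Now take any $(\lambda',\gamma)$-certified exact fit, and let $\chi_j\in\mathbb R^{r+1}$ be its state after the first step of experiment $j$. Applying (3) at each of the two steps gives

$$\|\Delta\chi\|_{\mathcal P}\le\gamma\|\Delta a\|,\qquad \lambda\gamma\|\Delta a\|\le\lambda'\|\Delta\chi\|_{\mathcal P}.$$

So $a_j\mapsto\mathcal P^{1/2}\chi_j/\gamma$ multiplies squared distances by factors in $[1-2\varepsilon,1]$. The lower bound follows. ∎

*Proposition 4.2.* For a static model, $T=T_x$ and $X_i=T_xx_i$. The feasible point in Part 1 of Appendix B therefore has the stated form. Conversely, at any feasible point of that form,

$$\|X_i-T_xx_i\|^2=G_{ii}-2p_i^\top x_i+x_i^\top Px_i=0 .$$

Thus $\xi_i=0$ and $\operatorname{rank}\Gamma\le2n$, which proves the first claim.

In a new experiment, let $z_{i(t)}$ be a sample nearest to $z_t^\circ$. Apply to the learned model the additional perturbations

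$$e_t^z=z_{i(t)}-z_t^\circ,\qquad e_t^w=\eta^\circ(z_t^\circ)-w_{i(t)} .$$

By induction, its hidden state stays zero, and its state $x$ and its output equal the true ones. Moreover $\|e_t^w\|\le l\|e_t^z\|$. The incremental gain bound, applied to the perturbed and unperturbed runs, gives the estimate. ∎

### D. Proof of Theorem 5.1

We use the observer-based form of the Youla parametrization [22]. Assume that a $(c,\mu)$-stable model exists, since otherwise there is nothing to prove.

*Step 1: gains.* An impulse in $e^x$ excites any uncontrollable mode of $(A,S)$, regardless of $w$. An impulse in the unobservable subspace of $(A,V)$ leaves $z$ and $w$ at zero. By Definition 2, the modes of both kinds have modulus at most $\mu$. Fix $\rho\in(\mu,\lambda)$. We can then choose $K_c$ and $K_o$ such that $A+SK_c$ and $A-K_oV$ have spectral radius below $\rho$.

*Step 2: an equivalent model.* Fix a $(c,\mu)$-stable model. Given $e_{t-N},\dots,e_t$, drive (6) from rest over this window with the perturbations $(K_oe,e)$. Let $\Phi(e_t,\dots,e_{t-N})$ be the value of $w-K_cx$ at time $t$. Define a new model, whose hidden state consists of $\hat x$ and the last $N$ values of $e$, by

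$$e_t=z_t-V\hat x_t,\qquad w_t=K_c\hat x_t+\Phi(e_t,\dots,e_{t-N}),\qquad \hat x_{t+1}=A\hat x_t+Sw_t+K_oe_t .\tag{13}$$

Run the original model in (1) from rest. Define $e$ and $\hat x$ by the first and third equations of (13), with $\hat x_0=0$ and with $e=0$ at negative times. Then $(\hat x,z,w)$ is the solution of (6) for the perturbations $(K_oe,e)$. So the second equation holds for $t\le N$. Hence the two models have the same trajectory on the data.

*Step 3: the certificate.* With $\tilde x=x-\hat x$, the new extended model is the cascade

$$\tilde x^+=(A-K_oV)\tilde x+(B-K_oU)d,\qquad e=V\tilde x+Ud,\qquad \hat x^+=(A+SK_c)\hat x+S\Phi+K_oe .$$

Let $s_1$ and $s_3$ be the lengths of $\Delta\tilde x$ and $\Delta\hat x$, measured in inner-product norms for which the respective system matrices have norm at most $\rho$. Let $s_2^2=\sum_{k=1}^N\rho^{2k}\|\Delta e_{t-k}\|^2$.

Below, $c'$ denotes constants that depend only on $c,\mu,\lambda$ and the prior. Definition 2 and the Cauchy–Schwarz inequality give $\|\Delta\Phi\|\le c'(\|\Delta e_t\|+s_2)$, because $\mu<\rho$. Therefore

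$$s_1^+\le\rho s_1+c'\|\Delta d\|,\qquad s_2^+\le\rho s_2+c'(s_1+\|\Delta d\|),\qquad s_3^+\le\rho s_3+c'(s_1+s_2+\|\Delta d\|).$$

Put $s^2=s_1^2+\delta^2s_2^2+\delta^4s_3^2$. This is a positive definite quadratic form in $\Delta\chi$. For small $\delta$ the couplings between the scaled components are $O(\delta)$. Young's inequality then gives some $\rho_1<\lambda$ with

$$(s^+)^2\le\rho_1^2s^2+c'\|\Delta d\|^2,\qquad \|\Delta y\|^2\le c'\big(s^2+\|\Delta d\|^2\big).$$

With $m_0=c'/(\lambda^2-\rho_1^2)$, the form $m_0s^2$ satisfies (3) for $\gamma_0^2=(m_0+1)c'$. ∎

### E. Proof of Theorem 5.2

Call $(d_t,d_{t-1},\dots)$, padded with zeros, the *history* at time $t$. Measure the distance between histories by $\big(\sum_k\lambda^{2k}\|\Delta d_{t-k}\|^2\big)^{1/2}$. Iterating (3) shows that the output of a certified model is a $\gamma$-Lipschitz function of the history. Theorem 5.1, applied to any two experiments, shows the same for the true output. The error $f=y-y^\circ$ is thus $2\gamma$-Lipschitz. It vanishes at the zero history, so $\|f\|$ is bounded by a constant $b$ on histories that obey the input bound.

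Fix $\delta>0$. Partition these histories into finitely many measurable cells of diameter at most $\delta$, determined by the last $k$ inputs. Both $k$ and the number $m$ of cells are independent of $N$.

Let $\mathbf f$ and $\boldsymbol\nu$ stack the errors and the noise on the data. Let $\Pi$ be the orthogonal projection that averages the samples within each cell. Then

$$\|\mathbf f-\Pi\mathbf f\|\le2\gamma\delta\sqrt N,\qquad \mathbb E\|\Pi\boldsymbol\nu\|^2\le\sigma^2m .$$

Theorem 5.1 gives $J^\star\le\|\boldsymbol\nu\|^2$. Hence $\|\mathbf f-\boldsymbol\nu\|^2\le\|\boldsymbol\nu\|^2+1$, and

$$\|\mathbf f\|^2\le2\boldsymbol\nu^\top\mathbf f+1\le\tfrac12\|\mathbf f\|^2+2\|\Pi\boldsymbol\nu\|^2+4\gamma\delta\sqrt N\,\|\boldsymbol\nu\|+1 .$$

It follows that $\mathbb E\|\mathbf f\|^2/N\le(4\sigma^2m+2)/N+8\gamma\sigma\delta$.

Let $\pi$ be the stationary probabilities of the cells, and $\hat\pi$ their frequencies in the data. For the independent input and $t\ge k$, the conditional mean of $\|f\|^2$ given the data is at most

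$$\sum_{j=1}^m\pi_j\sup_{\text{cell }j}\|f\|^2\le\frac{2\|\mathbf f\|^2}{N}+8\gamma^2\delta^2+b^2\sum_{j=1}^m|\pi_j-\hat\pi_j| .$$

By the ergodic theorem, the last sum tends to zero in mean. The upper limit in $N$ of the expected error is therefore at most $16\gamma\sigma\delta+8\gamma^2\delta^2$. Let $\delta\to0$. ∎

### F. Proof of Proposition 6.1

*Part 1.* Adding $g(z)$ to the output $w$ is a bijection on the models (2). It turns each extension of the nonlinear prior into an identical extension of (1).

*Part 2.* For fixed $\chi$ and $u$, inequality (3) makes $v\mapsto y$ a $\gamma$-Lipschitz map. Since $\gamma l<1$, the equation $v=g(y,u)$ has a unique solution. Young's inequality gives $\gamma^2\|\Delta v\|^2\le\|\Delta y\|^2+c'\|\Delta u\|^2$ for some $c'$. Substituting in (3) yields

$$\|\Delta\chi^+\|_{\mathcal P}^2\le\lambda^2\|\Delta\chi\|_{\mathcal P}^2+(\gamma^2+c')\|\Delta u\|^2,$$

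which proves contraction and input-to-state stability.

Let $y^g$ be the stacked output of the nonlinear simulation, and $y$ the stacked output for $v_i=g(y_{s,i},u_i)$. The incremental gain bound gives $\|y-y^g\|\le\gamma l\,\|y_s-y^g\|$. Hence $|\sqrt J-\sqrt{J_g}|\le\gamma l\sqrt{J_g}$. ∎
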